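# Total Communication in Distributed Convex Optimization under Similarity: From $m^{3/4}$ to $\sqrt m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $m$ agents minimizes a $\mu$-strongly convex average of convex losses whose Hessians are within $\beta$ of their mean. We count the vectors transmitted. The best known total that is free of the smoothness constant is $\tilde O(m+m^{3/4}\sqrt{\beta/\mu})$. We show that $\tilde O(m+\sqrt{m\beta/\mu})$ vectors suffice on every network of polylogarithmic diameter. This matches a lower bound for the usual span-type algorithms. The source of the gain is a sampling theorem: $b$ random agents precondition the whole problem as if their similarity constant were $\tilde O(\beta/b)$, although their average Hessian can be off by $\beta/\sqrt b$ or more. The theorem covers nonquadratic composite objectives and involves neither the dimension nor the smoothness constant. On an arbitrary mesh network, it determines all achievable allocations of traffic to links, up to a factor $m^{o(1)}\log(2\beta/\mu)$.

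## 1 INTRODUCTION

Consider $m\ge2$ agents on a connected graph $\mathcal G=([m],\mathcal E)$ who want to solve

$$\min_{x\in\mathbb R^d}\ u(x)\triangleq f(x)+r(x),\qquad f\triangleq\frac1m\sum_{i=1}^m f_i. \tag{P}$$

The convex loss $f_i$ is private to agent $i$, the convex regularizer $r$ is public, and $f$ is $\mu$-strongly convex. The losses are *similar*:

$$\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\beta\quad\text{for all } i\in[m],\ x\in\operatorname{dom}r. \tag{1}$$

In empirical risk minimization, $\beta$ can be far below the smoothness constant $L$ of $f$.

**Saving rounds via similarity:** Tian et al. (2022) solve (P) in $\tilde O(\sqrt{\beta/(\mu(1-\rho))})$ gossip rounds, where $1-\rho$ is the spectral gap of the network. They show that this is nearly optimal on a worst-case graph. A round uses every link, however, so the round count does not tell us how much the agents must communicate.

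**Saving traffic via sampling:** Contacting random agents reduces the total traffic. On a star network it gives $\tilde O(m+\sqrt{mL/\mu})$ vectors for $L$-smooth losses (Allen-Zhu, 2017), and $\tilde O(m+m^{3/4}\sqrt{\beta/\mu})$ under similarity (Khaled and Jin, 2023; Lin et al., 2023). Replacing $L$ by $\beta$ has thus cost a factor $m^{1/4}$.

That cost is unavoidable if (1) holds only in mean square. Lin et al. (2023) prove this, and leave open the complexity under (1) itself. We ask:

> **Under (1), can the savings from similarity and from sampling both be obtained in full? If so, on which networks?**

**Table 1: Total number of transmitted vectors,** omitting logarithmic factors.

| Method | Network | Vectors |
|---|---|---|
| ACC-SONATA (Tian et al., 2022) | mesh | $\lvert\mathcal E\rvert\sqrt{\beta/(\mu(1-\rho))}$ |
| Gradient sliding (Kovalev et al., 2022) | star | $m\sqrt{\beta/\mu}$ |
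| Catalyzed SVRP (Khaled and Jin, 2023), AccSVRS (Lin et al., 2023) | star | $m+m^{3/4}\sqrt{\beta/\mu}$ |
| **CASCADE (this work)** | polylogarithmic diameter | $m+\sqrt{m\beta/\mu}$ |
| **CASCADE (this work)** | square grid | $m^{o(1)}(m+\sqrt{m\beta/\mu})$ |
| Lower bound (Theorem 7) | every graph | $m+\sqrt{m\beta/\mu}$ |

### 1.1 Contributions

We answer both questions for convex local losses, which is the setting of Tian et al. (2022).

**(i) Algorithm design:** CASCADE preconditions the whole network by a random group of agents. It preconditions that group by a random subgroup, and continues down to a single agent. Groups and their leaders are redrawn at every step.

**(ii) New analysis:** A group of size $b$ needs a proximal weight of only $\tilde O(\beta/b)$ (Theorem 2). Variance bounds give $\beta/\sqrt b$, which leads to the exponent $3/4$. Our proof uses a martingale to bound the curvature of the losses in the directions in which the sampled solution fluctuates.

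**(iii) Guarantees:** We obtain the totals in Table 1. More generally, a set $S$ of at most $m/2$ agents must exchange about $1+\sqrt{|S|\beta/(m\mu)}$ vectors with the others. Any link budgets that meet these requirements suffice, up to a factor $m^{o(1)}\log(2\beta/\mu)$ (Theorem 5).

The guarantees hold in expectation. The algorithm uses a spanning tree and a shared random seed, so it is not a gossip method. Its constants are large, and we report no experiments.

### 1.2 Related Works

• **Master/workers systems:** Our surrogate is that of DANE (Shamir et al., 2014) and SONATA (Sun et al., 2022), applied to a group of agents. Wang (2026) studies capped participation under mean-square similarity, and finds the exponent $3/4$ even for strongly convex quadratic agents.

A gain of $1/b$ from sampling is known for quadratic losses, through multiplicative matrix concentration (see Hendrikx et al., 2020). It is also known with $L$ in place of $\beta$, through stability or variance reduction (Shalev-Shwartz and Ben-David, 2014, Ch. 13; Lee et al., 2015). Bregman variance reduction (Dragomir et al., 2021) needs an additional regularity assumption on the preconditioner. Theorem 2 needs only convexity and (1).

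• **Mesh networks:** Scaman et al. (2017), Tian et al. (2022) and Takezawa et al. (2025) count rounds. Token methods (Hendrikx, 2022) reduce traffic, at rates that depend on $L$. Tyurin (2026) uses cuts to characterize the running time of nonconvex stochastic optimization under bandwidth limits.

• **Borrowed tools:** The outer loop is an inexact accelerated proximal point method (Frostig et al., 2015; Lin et al., 2015). The recursion follows the pattern of recursive preconditioning (e.g., Koutis et al., 2010). Routing uses the trees of Räcke (2008) and Andersen and Feige (2009). The lower bound reweights the chain of Arjevani and Shamir (2015). On a star, it has the familiar finite-sum form (Woodworth and Srebro, 2016).

## 2 SETUP AND BACKGROUND

**Assumption 1.**

1. The function $r$ is proper, closed and convex, with domain $\mathcal X$.
2. Each $f_i$ is convex and $C^2$ on an open convex set containing the closure of $\mathcal X$.
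3. The function $f$ is $\mu$-strongly convex on $\mathcal X$, and (1) holds with $\beta\ge\mu>0$.

Fix a common starting point $x^0\in\mathcal X$ and $\varepsilon\in(0,1/2]$. An *$\varepsilon$-solution* is a random point $x$ with
$$\mathbb E\,u(x)-u^\star\le\varepsilon\,(u(x^0)-u^\star).$$

A superscript $\star$ on a function denotes its minimum value. We write $\ell=\lceil\log_2(2m)\rceil$ and $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. The letter $C$ denotes universal constants. The notation $\tilde O$ hides powers of $\ell$ and $\log(2\beta/\mu)$, and one factor $\log(1/\varepsilon)$.

**Network model:** A *transmission* sends one vector of $\mathbb R^d$ over one link. A *cut* is a set $S\subset[m]$ with $1\le|S|\le m/2$, and $\partial S$ is the set of links leaving it. Removing a link $e$ from a spanning tree leaves two components, and $S_e$ denotes a smallest one.

### 2.1 Lower Complexity Bounds across Cuts

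Define
$$\omega(S)\triangleq1+\sqrt{\frac{|S|}{m}\cdot\frac\beta\mu}.$$
Informally, computing an $\varepsilon$-solution requires $\Omega(\omega(S)\log(1/\varepsilon)/\log m)$ transmissions across each cut $S$. Theorem 7 in Appendix A gives the precise statement, for a class of algorithms that contains the oracle of Tian et al. (2022).

### 2.2 A Building Block: The Sampled Surrogate

A *group* $I$ is a list of agents, possibly with repetitions. Its first entry is its *leader*, and $f_I$ is the average loss of its entries.

Let $F=f_I+\psi$, where $\psi$ is closed and $\lambda$-strongly convex with domain $\mathcal X$. Fix $y\in\mathcal X$. Draw a group $I'$ of $b\le m$ entries independently and uniformly from $I$, and form

$$\hat F(x)=f_{I'}(x)+\langle\nabla f_I(y)-\nabla f_{I'}(y),x\rangle+\psi(x). \tag{2}$$

**Theorem 2 (Sampling divides $\beta$ by $b$).** *Let Assumption 1 hold, and let $\lambda\ge C_0\ell^3\beta/b$ with $C_0=2\cdot10^4$. Then $X=\arg\min\hat F$ satisfies*
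$$\mathbb E\,F(X)-F^\star\le\tfrac12\,(F(y)-F^\star).$$
*The same holds, with $3/4$ in place of $1/2$, for any random $X'$ such that*
$$\mathbb E[\hat F(X')-\hat F^\star\mid I']\le(24m)^{-2}(\hat F(y)-\hat F^\star).$$

The order $\beta/b$ cannot be improved. Take $d=1$, $b\ge2$ and $\psi=\frac\lambda2x^2$. Let a fraction $1/b$ of the losses equal $\frac\beta2x^2$, and let the others vanish. With probability at least $1/4$ the sample contains only vanishing losses, and then $X=-\beta y/(b\lambda)$. The conclusion therefore fails when $\lambda\le\beta/(2b)$.

Convexity is also needed. For the losses $\pm\frac\beta2x^2$ and $\lambda\ll\beta/\sqrt b$, the surrogate is unbounded below with constant probability.

## 3 THE CASCADE ALGORITHM

Fix an integer $q\ge2$. Let $J\ge1$ be the largest integer with $q^{J-1}\le\min\{m,\beta/\mu\}$. Set $b_0=m$, $\lambda_0=\mu$, and
$$b_j=q^{J-j},\qquad\lambda_j=C_0\ell^3\beta/b_j\qquad(1\le j\le J).$$
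For $j<J$, set
$$\alpha_j=\sqrt{\lambda_j/\lambda_{j+1}}\le1,\qquad T_j=\lceil30/\alpha_j\rceil,\qquad n_j=\lceil\log_{4/3}(6T_j^2)\rceil.$$
Let $U=\lceil2\log_2(24m)\rceil$.

A *level-$j$ problem* is a $\lambda_j$-strongly convex function
$$F=f_I+r+\tfrac\nu2\|\cdot\|^2+\langle a,\cdot\rangle,$$
where $I$ has $b_j$ entries and its leader knows $\nu\ge0$ and $a$. In particular, $u$ is a level-0 problem.

---

**Algorithm 1: $\mathrm{HALVE}_j(F,x_0)$**, run by the leader of $I$.

If $j=J$, the group is a single agent: return $\arg\min F$. Otherwise set $v_0=x_0$.

**for** $t=0,\dots,T_j-1$ **do**

**(S.1) Proximal problem.** Set $z_t=(1-\alpha_j)x_t+\alpha_jv_t$ and $F_t=F+\frac{\lambda_{j+1}}2\|\cdot-z_t\|^2$.

**(S.2) Exchanges.** Set $y=x_t$, and perform the following *level-$j$ exchange* $n_j$ times.

- Draw a fresh group $I'$ of $b_{j+1}$ entries from $I$.
- Form the surrogate (2) of $F_t$ at $y$. It is a level-$(j+1)$ problem.
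- The leader of $I'$ applies $\mathrm{HALVE}_{j+1}$ to it $U$ times in succession, starting from $y$. The result replaces $y$.

**(S.3) Extrapolation.** Set $x_{t+1}=y$ and $v_{t+1}=v_t+(x_{t+1}-z_t)/\alpha_j$.

**end for.** Return $T_j^{-1}\sum_{t<T_j}x_t$.

---

CASCADE applies $\mathrm{HALVE}_0$ to $u$ a total of $\lceil\log_2(1/\varepsilon)\rceil$ times, starting from $x^0$, and broadcasts the result.

**Communication:** Vectors travel on a spanning tree $\mathcal T$. The groups and the weights $\nu$ do not depend on the data, so all agents can compute them from the shared seed. An exchange has four stages:

1. The leader of $I$ broadcasts $y$ to $I$.
2. It collects $\nabla f_I(y)-\nabla f_{I'}(y)$, with partial sums added along the tree.
3. It sends the linear term of the surrogate to the leader of $I'$.
4. It receives the answer.

Apart from the recursive calls, an exchange sends at most four vectors over each link of the subtree spanning $I$. It takes at most $4\operatorname{diam}(\mathcal T)$ rounds.

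**Algorithm rationale:** Ignoring overheads, groups of size $b$ are used $\sqrt{\beta/(b\mu)}$ times. Each meets a given set $S$ with probability at most $\min\{1,b|S|/m\}$. The product is largest at $b=m/|S|$, where it equals $\omega(S)-1$.

**Challenges:** The difficulty is in Theorem 2. The Hessian of $f_{I'}$ is not within $\beta/b$ of that of $f_I$. It also varies with $x$, so no fixed norm describes the geometry. The usual cocoercivity bound on the sampling noise would bring back $L$. Appendix B.2 gives a substitute for that bound.

### 3.1 Convergence Analysis

**Theorem 3.** *There are universal constants $C_1,C$ for which the following holds. Let Assumption 1 hold and let $\delta\in(0,1/2]$. Put*
$$q=\lceil(C_1\ell^2)^{1/\delta}\rceil,\qquad\Lambda_\delta=\ell^{C/\delta}\log(2\beta/\mu).$$
*On any spanning tree $\mathcal T$, CASCADE delivers an $\varepsilon$-solution to all agents. The expected number of transmissions on each link $e\in\mathcal T$ is at most*

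$$\Lambda_\delta\left(1+|S_e|^{1/2+\delta}\sqrt{\frac{\beta}{m\mu}}\right)\log\frac1\varepsilon. \tag{3}$$

*The number of rounds is at most $\Lambda_\delta\,m^\delta\operatorname{diam}(\mathcal T)\sqrt{\beta/\mu}\,\log(1/\varepsilon)$.*

**Corollary 4 (Total communication).** *On a graph of diameter $d_{\mathcal G}$, CASCADE with a shortest-path tree uses at most*
$$\Lambda_\delta\left(m+d_{\mathcal G}^{1/2+\delta}\sqrt{m\beta/\mu}\right)\log(1/\varepsilon)$$
*transmissions in expectation. On every graph, for $\varepsilon$ as in Theorem 7, every support-respecting algorithm (Definition 6) needs at least*
$$\frac{m+\sqrt{m\beta/\mu}}{16\log(3m)}\,\log(1/\varepsilon)$$
*expected transmissions on some instance.*

Taking $\delta=1/2$, the two bounds agree up to logarithmic factors on stars, expanders and all other graphs of polylogarithmic diameter.

For a general graph, let
$$\Gamma=\exp\!\big(C\sqrt{\ell\log\ell}\,\big)\log(2\beta/\mu)=m^{o(1)}\log(2\beta/\mu).$$
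Call a vector of link budgets $c\in\mathbb R_+^{\mathcal E}$ *cut-feasible* if $c(\partial S)\triangleq\sum_{e\in\partial S}c_e\ge\omega(S)$ for every cut $S$.

**Theorem 5 (Every network).** *Fix a connected graph, and let $\varepsilon$ be as in Theorem 7. Consider support-respecting algorithms that return an $\varepsilon$-solution on every instance satisfying Assumption 1.*

*(a) If $c$ is cut-feasible, one such algorithm uses each link $e$ at most $\Gamma c_e\log(1/\varepsilon)$ times in expectation.*

*(b) If one such algorithm uses each link $e$ at most $c_e\log(1/\varepsilon)$ times in expectation on every instance, then $8\log(3m)\,c$ is cut-feasible.*

*(c) Let $\mathrm{LP}$ be the minimum of $\sum_ec_e$ over cut-feasible $c$. The optimal worst-case expected total traffic, divided by $\log(1/\varepsilon)$, lies between $\mathrm{LP}/(8\log(3m))$ and $\Gamma\cdot\mathrm{LP}$.*

**Grids and paths:** On a square grid, every cut has $|\partial S|\ge\sqrt{|S|}$ (Bollobás and Leader, 1991). Hence $c_e=1+\sqrt{\beta/(m\mu)}$ is cut-feasible. In the statistical regime $\beta/\mu\asymp\sqrt m$ discussed by Tian et al. (2022), each link then carries $m^{o(1)}\log(1/\varepsilon)$ vectors in expectation. The ACC-SONATA bound is $\tilde O(m^{3/4})$ per link.

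On a path, $\mathrm{LP}\asymp m\sqrt{\beta/\mu}$. No comparable saving from sampling is possible there.

**Inexact local solutions:** The proof only uses that $\mathrm{HALVE}_J$ halves the optimality gap. If $f$ is $L$-smooth, $O(\sqrt{1+L/\beta})$ accelerated proximal gradient steps can therefore replace each exact local solve.

## References

- Abraham, I., Bartal, Y., and Neiman, O. (2008). Nearly tight low stretch spanning trees. *FOCS*.
- Allen-Zhu, Z. (2017). Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.
- Andersen, R. and Feige, U. (2009). Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631.
- Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Bollobás, B. and Leader, I. (1991). Edge-isoperimetric inequalities in the grid. *Combinatorica*.
- Dragomir, R.-A., Even, M., and Hendrikx, H. (2021). Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction. *ICML*.
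- Frostig, R., Ge, R., Kakade, S., and Sidford, A. (2015). Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*.
- Hendrikx, H. (2022). A principled framework for the design and analysis of token algorithms. arXiv:2205.15015.
- Hendrikx, H., Xiao, L., Bubeck, S., Bach, F., and Massoulié, L. (2020). Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*.
- Khaled, A. and Jin, C. (2023). Faster federated optimization under second-order similarity. *ICLR*.
- Koutis, I., Miller, G., and Peng, R. (2010). Approaching optimality for solving SDD linear systems. *FOCS*.
- Kovalev, D., Beznosikov, A., Borodich, E., Gasnikov, A., and Scutari, G. (2022). Optimal gradient sliding and its application to distributed optimization under similarity. *NeurIPS*.
- Lee, J. D., Lin, Q., Ma, T., and Yang, T. (2015). Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595.
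- Lin, D., Han, Y., Ye, H., and Zhang, Z. (2023). Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. *NeurIPS*.
- Lin, H., Mairal, J., and Harchaoui, Z. (2015). A universal catalyst for first-order optimization. *NeurIPS*.
- Räcke, H. (2008). Optimal hierarchical decompositions for congestion minimization in networks. *STOC*.
- Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.
- Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.
- Shamir, O., Srebro, N., and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Sun, Y., Scutari, G., and Daneshmand, A. (2022). Distributed optimization based on gradient tracking revisited: Enhancing convergence rate via surrogation. *SIAM J. Optim.*
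- Takezawa, Y., Jiang, X., Rodomanov, A., and Stich, S. U. (2025). Exploiting similarity for computation and communication-efficient decentralized optimization. *ICML*.
- Tian, Y., Scutari, G., Cao, T., and Gasnikov, A. (2022). Acceleration in distributed optimization under similarity. *AISTATS*.
- Tyurin, A. (2026). Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
- Wang, R. (2026). Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835.
- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

## A LOWER COMPLEXITY BOUNDS ACROSS CUTS

**Definition 6.** Consider instances with $r=0$, $x^0=0$ and $f_i(x)=\frac12x^\top H_ix-a_i^\top x+\text{const}$. The coordinates *known* to agent $i$ form the smallest set that

- contains the supports of $a_i$ and of all vectors the agent has received, and
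- contains $l$ whenever it contains some $k$ with $(H_i)_{kl}\ne0$.

An algorithm is *support-respecting* if, on these instances, every vector an agent sends or outputs is supported on its known coordinates.

Schedules may be random and adaptive. The definition allows linear combinations, gradients, Hessian products, diagonally shifted inverses and exact proximal steps. It therefore covers CASCADE and the oracle of Tian et al. (2022).

**Theorem 7.** *Let $\beta\ge\mu$ and $\varepsilon\le\mu/(200m^8\beta)$. Let $\mathcal C$ be a nonempty family of at most $m^2/2$ cuts. There is a quadratic instance satisfying Assumption 1 with the following property. For any support-respecting algorithm that outputs an $\varepsilon$-solution, the number $N(S)$ of transmissions on $\partial S$ satisfies*
$$\mathbb E\,N(S)\ge\frac{\omega(S)}{8\log(3m)}\log\frac1\varepsilon\qquad\text{for every }S\in\mathcal C.$$

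*Proof.* Give each $S\in\mathcal C$ its own block of $n$ coordinates. Each loss will be a sum over the blocks. Fix $S$, put $w=|S|/m$, and define $\theta=e^{-\gamma}\in(0,1)$ by $\cosh\gamma=1+\mu/(\beta w)$.

Let $x_0=2/\sqrt{\beta w\theta}$ be a constant, and let $x_1,\dots,x_n$ be the variables of the block. Put
$$Q_k=(x_k-x_{k-1})^2\quad(1\le k\le n),\qquad Q_{n+1}=(1-\theta)x_n^2.$$
On this block, define
$$f_i=\frac\mu2\|x\|^2+\frac\beta4\cdot\begin{cases}\sum_{k\text{ odd}}Q_k,&i\in S,\\[2pt]\frac w{1-w}\sum_{k\text{ even}}Q_k,&i\notin S.\end{cases}$$
Terms of equal parity involve disjoint variables. So every Hessian has its spectrum in $[\mu,\mu+\beta]$, and Assumption 1 holds.

The average loss on the block is $\frac\mu2\|x\|^2+\frac{\beta w}4\sum_kQ_k$. Its minimizer is $x_k^\star=x_0\theta^k$, and its gap at the origin is $\beta w\theta x_0^2/4=1$.

Let $k$ be the largest coordinate of the block known to any agent. Initially $k=1$. If $k<n$, the agents holding $Q_{k+1}$ do not know $k$, since they would otherwise know $k+1$. They do not hold $Q_k$, so the first of them to learn $k$ learns it from a transmission across the cut. This raises $k$ by one.

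The output therefore vanishes beyond coordinate $N(S)+1$. By strong convexity and the identity $2\mu/(\beta w)=(1-\theta)^2/\theta$, its gap on the block is at least
$$\frac\mu2x_0^2\sum_{k=N(S)+2}^n\theta^{2k}\ \ge\ \frac{1-\theta}{1+\theta}\big(\theta^{2N(S)+2}-\theta^{2n}\big).$$
The expectation of this gap is at most $\varepsilon|\mathcal C|$. Choose $n$ so that $\theta^{2n}\le\varepsilon$, and note that
$$\frac{1+\theta}{1-\theta}=\sqrt{1+2\beta w/\mu}\le\sqrt{2\beta/\mu},\qquad\theta^{-1}\le2\cosh\gamma\le3m.$$
Jensen's inequality gives
$$e^{-2\gamma\,\mathbb EN(S)}\le9m^4\sqrt{2\beta/\mu}\;\varepsilon\le\sqrt\varepsilon.$$
Finally, $\gamma\le\min\{\log(3m),\sqrt{2\mu/(\beta w)}\}$, so $1/\gamma\ge\omega(S)/(2\log(3m))$. ∎

## B PROOF OF THEOREM 2

### B.1 Sketch of the Proof

The surrogate differs from $F$ by a random function that has mean zero at every fixed point. We must bound its mean at the point $X$, which depends on the sample.

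- **Step 1 (decoupling):** We bound this mean for any symmetric function of the sample, in terms of its sensitivity to one entry. The main term is a mixed second derivative, integrated along a segment from $y$. Convexity bounds it by the curvature along the segment and the curvature across it. Both are controlled by function values.
- **Step 2 (stability):** For the minimizer, the sensitivity is in turn bounded by the mean error. The two inequalities together give the theorem.

**Notation:** Put $g=f_I$ and $h_i=f_i-g$. The $h_i$ average to zero over $I$, and $\|\nabla^2h_i\|\le2\beta$ on $\mathcal X$. Write $I'=(i_1,\dots,i_b)$. For a function $X$ of the sample, $X^{(k)}$ is its value when $i_k$ is replaced by an independent copy $i_k'$.

Let $x^\star=\arg\min F$, $\varphi_i=D_{f_i}(\cdot,x^\star)$ and $\varphi=D_g(\cdot,x^\star)$. These functions are convex and nonnegative, and $\varphi$ is the average of the $\varphi_i$ over $I$.

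### B.2 Step 1: A Decoupling Inequality

**Lemma 8.** *Let $X\in\mathcal X$ be a symmetric function of $i_1,\dots,i_b$, and let $y\in\mathcal X$ be any fixed point. Define*
$$\sigma^2=\tfrac12\mathbb E\|X-X^{(1)}\|^2,\qquad R^2=\mathbb E\|X-y\|^2,$$
$$A=\varphi(y)+\mathbb E\varphi(X)+\mathbb E\varphi_{i_1}(X),\qquad V=2\beta(\sigma^2+R^2/b).$$
*Then*
$$|\mathbb E\,D_{h_{i_1}}(X,y)|\le\frac A{20}+500\,\ell^3V.$$

*Proof.* Put $P=60\ell^2$. We will use $2\beta\sigma R/\sqrt b\le V/2$. Every Hessian below is evaluated at a convex combination of points of $\mathcal X$.

**(a) A martingale.** Let $M_k=\mathbb E[X\mid i_1,\dots,i_k]$ and $\Delta_k=M_k-M_{k-1}$. Let $\mathbb E_k$ average over $i_k$ alone. Then $\Delta_k$ is a conditional expectation of $X-\mathbb E_kX$, so
$$\mathbb E\|\Delta_k\|^2\le\mathbb E\|X-\mathbb E_kX\|^2=\sigma^2.$$

Let $\xi\in[0,1]$ be independent of everything else, with density $2(1-\xi)$. Put
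$$W_k=M_{k-1}+\xi\Delta_k,\qquad w_k=W_k-y.$$
By Jensen's inequality, $\mathbb E\|w_k\|^2\le R^2$. Given $i_1,\dots,i_k$ and $\xi$, the conditional means of $X$ and $X^{(k)}$ are $M_k$ and $M_{k-1}$. Orthogonality of martingale increments therefore gives, for any integer $K\ge1$ and $k>b-K$,
$$\mathbb E\|X-W_k\|^2\le K\sigma^2,\qquad\mathbb E\|X^{(k)}-W_k\|^2\le(K+1)\sigma^2. \tag{4}$$

**(b) Splitting the segment.** For $0<a\le1$, define $p_{i,a}(x)=a^{-1}D_{h_i}(y+a(x-y),y)$. Its gradient is
$$\nabla p_{i,a}(x)=\nabla h_i(y+a(x-y))-\nabla h_i(y)=\int_0^a\nabla^2h_i(y+t(x-y))(x-y)\,dt.$$
This gradient vanishes at $y$ and is $2\beta a$-Lipschitz on $\mathcal X$. Since $X^{(k)}$ is independent of $i_k$,
$$\mathbb E\,p_{i_k,a}(X^{(k)})=0. \tag{5}$$

Let $n\ge0$ be the least integer with $a_*\triangleq2^{-n}\le2P/\sqrt b$. Then $n\le\ell$, and
$$D_{h_i}(\cdot,y)=p_{i,a_*}+\sum_{a\in\{2^{-1},\dots,2^{-n}\}}(p_{i,2a}-p_{i,a}). \tag{6}$$

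For the first term, integrate the gradient from $X^{(1)}$ to $X$ and use (5):
$$|\mathbb E\,p_{i_1,a_*}(X)|\le2\beta a_*\,\mathbb E\Big[\|X-X^{(1)}\|\,\frac{\|X-y\|+\|X^{(1)}-y\|}2\Big]\le2\sqrt2\,\beta a_*\sigma R\le\sqrt2\,PV. \tag{7}$$

Now fix one $a$ from the sum in (6), and put
$$\pi_i=p_{i,2a}-p_{i,a},\qquad K=P^2/a^2.$$
The integer $K$ is less than $b$, by the minimality of $n$. By symmetry, $\mathbb E\pi_{i_k}(X)$ is the same for all $k$. We bound it by averaging over the last $K$ indices, $b-K<k\le b$.

**(c) Linearization.** The gradient of $\pi_i$ is $6\beta a$-Lipschitz. So $\pi_{i_k}(X)-\pi_{i_k}(X^{(k)})$ differs from $\langle\nabla\pi_{i_k}(W_k),X-X^{(k)}\rangle$ by at most
$$6\beta a\,\|X-X^{(k)}\|\,\frac{\|X-W_k\|+\|X^{(k)}-W_k\|}2.$$
By (4), the expectation of this error is at most
$$6\beta a\cdot\sqrt2\,\sigma\cdot\sqrt{2K}\,\sigma=12\beta P\sigma^2\le6PV.$$
Conditioning on $i_1,\dots,i_k,\xi$ replaces $X-X^{(k)}$ by $\Delta_k$ in the inner product. With (5), we obtain
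$$|\mathbb E\pi_{i_k}(X)|\le6PV+\int_a^{2a}\mathbb E\big|\Delta_k^\top\nabla^2h_{i_k}(y+tw_k)\,w_k\big|\,dt. \tag{8}$$

**(d) Curvature along and across the segment.** Put $H_k(t)=(\nabla^2f_{i_k}+\nabla^2g)(y+tw_k)$. Both summands are positive semidefinite, and their difference is $\nabla^2h_{i_k}(y+tw_k)$. Hence, for every $\tau>0$,
$$\big|\Delta_k^\top\nabla^2h_{i_k}(y+tw_k)\,w_k\big|\le\frac\tau2\,w_k^\top H_k(t)w_k+\frac1{2\tau}\,\Delta_k^\top H_k(t)\Delta_k. \tag{9}$$

*Along the segment.* The function $\chi(t)=(\varphi_{i_k}+\varphi)(y+tw_k)$ is nonnegative, and $\chi''(t)=w_k^\top H_k(t)w_k$. Integration by parts gives
$$\int_0^1t(1-t)\chi''(t)\,dt=\chi(0)+\chi(1)-2\int_0^1\chi(t)\,dt\le\chi(0)+\chi(1).$$
We have $\mathbb E\chi(0)=2\varphi(y)$. Jensen's inequality gives $\mathbb E\varphi(W_k)\le\mathbb E\varphi(X)$, and also
$$\mathbb E\varphi_{i_k}(M_{k-1})=\mathbb E\varphi(M_{k-1})\le\mathbb E\varphi(X),\qquad\mathbb E\varphi_{i_k}(M_k)\le\mathbb E\varphi_{i_k}(X)=\mathbb E\varphi_{i_1}(X).$$
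Since $W_k$ is a convex combination of $M_{k-1}$ and $M_k$, it follows that
$$\int_0^1t(1-t)\,\mathbb E[w_k^\top H_k(t)w_k]\,dt\le2A. \tag{10}$$

*Across the segment.* For fixed $t\in(0,1]$, the points $Z_k=y+t(M_k-y)$ form a martingale. The density of $\xi$ is twice the kernel in Taylor's formula, so
$$\frac{t^2}2\,\mathbb E[\Delta_k^\top\nabla^2g(y+tw_k)\Delta_k]=\mathbb E\,D_g(Z_k,Z_{k-1})=\mathbb E\varphi(Z_k)-\mathbb E\varphi(Z_{k-1}).$$
The right-hand sides telescope, and $\mathbb E\varphi(Z_b)\le A$ by convexity. Also $H_k(t)\preceq2\nabla^2g(y+tw_k)+2\beta\,\mathrm{Id}$. Therefore, for $t\in[a,2a]$,
$$\frac1K\sum_{k>b-K}\mathbb E[\Delta_k^\top H_k(t)\Delta_k]\le\frac{4A}{Kt^2}+2\beta\sigma^2\le\frac{4A}{P^2}+V. \tag{11}$$

**(e) Conclusion.** The range $t>1-1/b$ contributes at most $2\beta\sigma R/b\le V/2$ to the integral in (8). On the rest, apply (9) with $\tau=t(1-t)/(40\ell)$. Note that
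$$\int_a^{\min\{2a,\,1-1/b\}}\frac{dt}{t(1-t)}\le\max\{\log3,\log b\}\le\ell.$$
Averaging (8) over $k$ and using (10) and (11) gives
$$|\mathbb E\pi_{i_1}(X)|\le6PV+\frac V2+\frac A{40\ell}+20\ell^2\Big(\frac{4A}{P^2}+V\Big)\le\frac A{20\ell}+381\,\ell^2V.$$
Sum over the at most $\ell$ values of $a$, and add (7). ∎

### B.3 Step 2: Stability and Contraction

Let $X=\arg\min\hat F$. After adding a constant to $\hat F$, we have
$$\hat F=F+\frac1b\sum_{k=1}^bD_{h_{i_k}}(\cdot,y).$$
Put $G_0=F(y)-F^\star$ and $G=-\mathbb E\,D_{h_{i_1}}(X,y)$. Since $\hat F(X)\le\hat F(x^\star)$ and $\mathbb E\hat F(x^\star)=F^\star$,
$$0\le\mathbb EF(X)-F^\star\le G. \tag{12}$$

Because $-\nabla g(x^\star)\in\partial\psi(x^\star)$, every $x\in\mathcal X$ satisfies $\varphi(x)+\frac\lambda2\|x-x^\star\|^2\le F(x)-F^\star$. Thus
$$\varphi(y)\le G_0,\quad\mathbb E\varphi(X)\le G,\quad\mathbb E\|X-x^\star\|^2\le\frac{2G}\lambda,\quad\mathbb E\|X-y\|^2\le\frac{4(G+G_0)}\lambda. \tag{13}$$

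Next comes the standard replace-one argument. Let $\hat F^{(1)}$ be the surrogate with $i_1'$ in place of $i_1$. By (2), both surrogates are $\lambda$-strongly convex. Hence
$$\lambda\|X-X^{(1)}\|^2\le(\hat F-\hat F^{(1)})(X^{(1)})-(\hat F-\hat F^{(1)})(X).$$
Here $\hat F-\hat F^{(1)}=b^{-1}(D_{h_{i_1}}-D_{h_{i_1'}})(\cdot,y)$, so the right-hand side has mean $2G/b$. Therefore
$$\sigma^2\le\frac G{\lambda b}. \tag{14}$$

The hypothesis on $\lambda$ says that $500\ell^3\cdot2\beta/(\lambda b)\le1/20$. We now apply Lemma 8 twice to this $X$, using (13) and (14).

First take $x^\star$ as the fixed point. Since $D_{h_i}(\cdot,x^\star)=\varphi_i-\varphi$,
$$\mathbb E\varphi_{i_1}(X)\le G+\tfrac1{20}\big(G+\mathbb E\varphi_{i_1}(X)\big)+\tfrac3{20}G.$$
So $\mathbb E\varphi_{i_1}(X)\le2G$. Now take $y$ as the fixed point:
$$G\le\tfrac1{20}(G_0+3G)+\tfrac1{20}(5G+4G_0).$$
This gives $G\le5G_0/12$, and (12) proves the first claim.

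For the second claim, put $\zeta=(24m)^{-2}$. We have $\mathbb E[\hat F(y)-\hat F^\star]\le G_0+G\le\frac32G_0$. Strong convexity then gives
$$\mathbb E\|X-y\|^2\le3G_0/\lambda,\qquad\mathbb E\|X'-X\|^2\le3\zeta G_0/\lambda.$$
The function $\hat F-F=D_{f_{I'}-g}(\cdot,y)$ has a $2\beta$-Lipschitz gradient on $\mathcal X$ that vanishes at $y$. Hence
$$F(X')-F(X)\le\hat F(X')-\hat F^\star+2\beta\|X-y\|\,\|X'-X\|+\beta\|X'-X\|^2.$$
Since $2\beta/\lambda\le m$, the expectation of the right-hand side is at most
$$\big(\tfrac32\zeta+3m\sqrt\zeta+\tfrac32m\zeta\big)G_0\le6m\sqrt\zeta\,G_0=G_0/4.\qquad\blacksquare$$

## C PROOF OF THEOREM 3, COROLLARY 4 AND THEOREM 5

### C.1 Step 1: Convergence

**Lemma 9.** *On a level-$j$ problem, started anywhere in $\mathcal X$, $\mathrm{HALVE}_j$ halves the optimality gap in expectation.*

*Proof.* Use downward induction on $j$. The case $j=J$ is immediate. For $j<J$, write $\alpha=\alpha_j$, $T=T_j$ and $\lambda=\lambda_{j+1}$, so that $\lambda\alpha^2=\lambda_j$.

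By induction, $U$ recursive calls multiply the expected gap of a surrogate by at most $(24m)^{-2}$. By Theorem 2, each exchange then multiplies the expected gap of $F_t$ by at most $3/4$. So, conditionally on the past, $e_t=F_t(x_{t+1})-F_t^\star$ has mean at most $(F_t(x_t)-F_t^\star)/(6T^2)$.

Let $x^\star=\arg\min F$, $g_t=F(x_t)-F^\star$ and $\Phi_t=g_t+\frac{\lambda_j}2\|v_t-x^\star\|^2$. By strong convexity, $\Phi_0\le2g_0$ and
$$F_t(x_t)-F_t^\star\le g_t+\tfrac{\lambda_j}2\|x_t-v_t\|^2\le3\Phi_t.$$
Thus $\mathbb Ee_t\le\mathbb E\Phi_t/(2T^2)$.

Let $p=\arg\min F_t$ and $w=(1-\alpha)x_t+\alpha x^\star$. Then $w-z_t=\alpha(x^\star-v_t)$ and $w-x_{t+1}=\alpha(x^\star-v_{t+1})$. We have the three inequalities
$$F_t^\star-F^\star+\tfrac\lambda2\|w-p\|^2\le F_t(w)-F^\star\le\Phi_t-\alpha g_t,$$
$$g_{t+1}\le F_t^\star-F^\star+e_t,$$
$$\tfrac{\lambda_j}2\|v_{t+1}-x^\star\|^2\le(1+1/T)\tfrac\lambda2\|w-p\|^2+(1+T)e_t.$$
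The last uses Young's inequality and $\frac\lambda2\|x_{t+1}-p\|^2\le e_t$. Since $F_t^\star\ge F^\star$, they combine to give
$$\Phi_{t+1}\le(1+1/T)(\Phi_t-\alpha g_t)+(T+2)e_t.$$
Hence $\mathbb E\Phi_{t+1}\le(1+2/T)\mathbb E\Phi_t-\alpha\mathbb Eg_t$. Divide by $(1+2/T)^{t+1}\le e^2$ and sum over $t$:
$$\frac1T\sum_{t<T}\mathbb Eg_t\le\frac{2e^2g_0}{\alpha T}\le\frac{g_0}2.$$
Convexity of $F$ finishes the proof. ∎

It follows that CASCADE returns an $\varepsilon$-solution.

### C.2 Step 2: Counting Transmissions

One call of $\mathrm{HALVE}_0$ contains a deterministic number $N_j$ of level-$j$ exchanges:
$$N_0=T_0n_0,\qquad N_j=N_{j-1}\,UT_jn_j\quad(1\le j<J).$$
If $1\le j<J$, then $q\le m$. So $T_j\le31\sqrt q$, and both $U$ and $n_j$ are $O(\ell)$. Choose $C_1$ so that $UT_jn_j\le C_1\ell^2\sqrt q$. By the choice of $q$, this is at most $q^{1/2+\delta}$.

Put $\bar\Lambda=31n_0\sqrt{C_0\ell^3}=O(\ell^3\log(2\beta/\mu))$. Then $N_0\le\bar\Lambda\sqrt{\beta/(b_1\mu)}$. Since $b_1>\min\{m,\beta/\mu\}/q$,
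$$N_0\le\bar\Lambda\sqrt q\,\Big(1+\sqrt{\beta/(m\mu)}\Big). \tag{15}$$
For $1\le j<J$, we have $q^j=qb_1/b_j$ and $b_1\le m$. Hence
$$N_j\le\bar\Lambda\sqrt{\frac\beta{b_1\mu}}\Big(\frac{qb_1}{b_j}\Big)^{1/2+\delta}\le\bar\Lambda q\sqrt{\frac\beta{m\mu}}\Big(\frac m{b_j}\Big)^{1/2+\delta}. \tag{16}$$

An exchange uses the tree link $e$ only if its group $I$ meets $S_e$. For $j\ge1$, each entry of a level-$j$ group is marginally uniform on $[m]$. So this event has probability at most
$$\min\{1,b_j|S_e|/m\}\le(b_j|S_e|/m)^{1/2+\delta}.$$
By (15) and (16), the expected number of transmissions on $e$ per call of $\mathrm{HALVE}_0$ is at most
$$4J\bar\Lambda q\,\Big(1+|S_e|^{1/2+\delta}\sqrt{\beta/(m\mu)}\Big).$$
Here $J\le\ell$ and $q=\ell^{O(1/\delta)}$. Multiplying by the number of calls and adding the final broadcast proves (3).

Inequalities (15) and (16) also give $\sum_jN_j\le2J\bar\Lambda q\,m^\delta\sqrt{\beta/\mu}$, which bounds the number of rounds. This proves Theorem 3. ∎

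**Proof of Corollary 4.** In a shortest-path tree, $\sum_e|S_e|$ is at most the sum of the depths of the agents, which is at most $(m-1)d_{\mathcal G}$. By concavity, $\sum_e|S_e|^{1/2+\delta}\le m\,d_{\mathcal G}^{1/2+\delta}$. Summing (3) over the tree gives the upper bound.

For the lower bound, apply Theorem 7 to the $m$ singleton cuts. Every transmission crosses exactly two of them. ∎

### C.3 Step 3: Routing on an Arbitrary Graph

We use the following known result. It is the distance–capacity duality of Räcke (2008), in the spanning-tree form of Andersen and Feige (2009), applied to the low-stretch trees of Abraham et al. (2008).

**Lemma 10.** *Every connected graph on $m$ vertices with capacities $c_e>0$ has a random spanning tree $\mathcal T$ such that, for every link $e$,*
$$\mathbb E\big[\mathbf 1\{e\in\mathcal T\}\,c(\partial S_e)\big]\le C\ell^2c_e.$$

**Proof of Theorem 5.** (a) Delete the links with $c_e=0$. Since $c$ is cut-feasible, the graph stays connected. Draw $\mathcal T$ from Lemma 10, and run CASCADE on it with $\delta=\min\{1/2,\sqrt{(\log\ell)/\ell}\}$. By (3), the expected number of transmissions on $e$ is at most
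$$\Lambda_\delta m^\delta\,\mathbb E\big[\mathbf 1\{e\in\mathcal T\}\,\omega(S_e)\big]\log\frac1\varepsilon\le C\ell^2\Lambda_\delta m^\delta\,c_e\log\frac1\varepsilon.$$
For this $\delta$, the factor $C\ell^2\Lambda_\delta m^\delta$ is at most $\Gamma$, once the constant in $\Gamma$ is large enough.

(b) Apply Theorem 7 to each cut separately.

(c) The upper bound follows from (a). The linear program has $|\mathcal E|\le m^2/2$ variables. So a basic optimal solution of its dual is supported on a family $\mathcal C$ of at most $m^2/2$ cuts, and the constraints for $\mathcal C$ alone give the value $\mathrm{LP}$.

Take the instance of Theorem 7 for $\mathcal C$. The expected link loads, multiplied by $8\log(3m)/\log(1/\varepsilon)$, satisfy these constraints. Their sum is therefore at least $\mathrm{LP}$. ∎
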